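\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\risk{\mathcal{R}}
\newcommand\train{\mathcal{T}}
\newcommand\sU{\mathsf{U}}
\newcommand\sL{\mathsf{L}}
\newcommand\dv{\operatorname{div}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\op{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Double descent for every learning rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact double descent curves are known for particular predictors, such as the least norm predictor. This article determines the exact cost of interpolation for the best predictor, whatever prior knowledge it uses. The setting is the Gaussian model with $p$ features, $n$ observations and noise variance $\sigma^2$, with $p/n$ tending to a constant larger than one. We prove that a risk $R$ is attainable if and only if the risk
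\[
 R+\frac{n}{p-n}\cdot\frac{p\,\sigma^4}{(p-n)R+n\sigma^2}
\]
is attainable by a predictor that interpolates the data. Both directions are polynomial-time black-box reductions, valid uniformly over bounded coefficient vectors, and they extend to every level of training error. The reason is that every learning rule is matched or beaten by ridge regression around a learned center that behaves as if it were independent of the sample. It also follows that a rule can be improved unless its training error times its risk equals $\sigma^4$.
\end{abstract}

\section{Introduction}

The double descent curve of \cite{BHMM19} describes a risk that peaks when a model is just large enough to fit its training data, and falls as the model grows further. Belkin, Hsu and Xu \cite{BHX20} computed this curve for the least squares/least norm predictor in a Gaussian model, and studied it in a Fourier series model. They found that interpolating with all available features can be the best choice when features are weak and selected at random. With a ``prescient'' choice of features, a small model did better.

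This contrast involves two separate decisions: whether to interpolate, and what prior knowledge to use. The least norm predictor uses very little. Other interpolating rules exploit sparsity, a known ordering of the features, or any other structure in the coefficients. One would like to know how much of the curve is due to interpolation itself. Given arbitrary prior knowledge, how well can one predict while fitting the data exactly?

We answer this question in the Gaussian model, when the number of features $p$ is proportional to the sample size $n$. The prior knowledge matters only through the risk $R$ that it allows when interpolation is not required. The best interpolating rule has risk
\begin{equation}\label{eq:psi0}
 \Psi_0(R)=R+\frac{n}{p-n}\cdot\frac{p\,\sigma^4}{(p-n)R+n\sigma^2}.
\end{equation}
More precisely, any learning rule with risk $R$ can be converted into an interpolating rule with risk at most $\Psi_0(R)$, and any interpolating rule with risk $\Psi_0(R)$ can be converted into a rule with risk at most $R$, up to arbitrarily small errors. The conversions treat the given rule as a black box and run in polynomial time. So the same formula governs Bayes problems, minimax problems and computationally limited learners, even when $R$ itself is unknown. We also obtain the exact cost of reaching any prescribed training error.

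These results come from a structure theorem. From an arbitrary rule we extract a vector $m$, the \emph{center}, such that ridge regression shrinking towards $m$ does at least as well as the rule. Although $m$ is computed from the training data, the usual risk formulas hold as if it had been fixed in advance. In particular, the optimal double descent curve for $p>n$ is the one in \cite{BHX20}, with the squared norm of the coefficient vector replaced by its squared distance to $m$. No convexity, continuity or stability of the rule is assumed.

The Fourier series model behaves differently. There we give sharp bounds on the cost of interpolation, and show that it is not a function of the optimal risk.

\subsection{Related works}

The least norm predictor is analyzed in \cite{BHX20,HMRT22,BLLT20}, and the least $\ell_1$ norm predictor in \cite{LW21}. Oravkin and Rebeschini \cite{OR21} find the best interpolator among those linear in the responses. Muthukumar et al.\ \cite{MVSS20} bound the risk of all interpolators from below by that of an ideal one that knows the coefficients. They also propose to fit a sparse estimator first and then interpolate its residual. Their lower bound corresponds to the case $R=\sigma^2$ of \eqref{eq:psi0}. Ghosh and Belkin \cite{GB23} give lower bounds of this kind at every level of training error. These bounds do not account for the part of the signal that cannot be learned.

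The closest works concern the training error of optimal predictors. Cheng, Duchi and Kuditipudi \cite{CDK22} compute the cost of \emph{not} fitting the data, for linear estimators or Gaussian priors. Cheng and Barber \cite{CB26} treat general priors, and bound the optimal training error in terms of a variance and a Fisher information of the prior. Their setting allows more general designs and dimensions than ours. In the Gaussian model we obtain equalities, for every prior and also without a prior. For iid coefficients, the Bayes risk is computed in \cite{RP19,BMDK20}, and \cite{BMDK20} proves a relation between in-sample and out-of-sample errors of the posterior mean. That relation is an averaged form of the identity in Section~\ref{sec:train}.

The proof borrows several ideas. Corrections by a divergence come from approximate message passing \cite{DMM09}. Divergence-free denoisers followed by a ridge step are the basis of \cite{MP17,RSF19}, and the optimality of message passing among first order methods is shown in \cite{CMW20}. Bellec and Zhang \cite{BZ21} use second-order Stein formulas to study differentiable estimators. Writing a random matrix as a raising operator plus a lowering operator is standard in free probability \cite{VDN92}, and is applied to iterative algorithms in \cite{JP24}. Our contribution is to make this calculus available for an arbitrary measurable rule, and to use it to recover a center from black-box access.

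\section{Gaussian model}

In the model of \cite{BHX20}, the response is a linear function of $D$ independent standard normal features plus normal noise. The learner uses a set $T$ of $p$ features, chosen independently of the sample. Given $T$, the omitted features act as additional noise. We therefore write $\beta$ for $\beta_T$ and $\sigma^2$ for $\sigma^2+\|\beta_{T^c}\|^2$, so that the sample is
\[
 y=X\beta+\sigma\epsilon ,
\]
where $X\in\R^{n\times p}$ and $\epsilon\in\R^n$ have independent standard normal entries. Correlated Gaussian features with any known nonsingular covariance reduce to this case by whitening. The risk and the training error of $b\in\R^p$ are
\[
 \risk(b):=\sigma^2+\|b-\beta\|^2,\qquad \train(b):=\frac1n\|y-Xb\|^2 .
\]
We write $^*$ for the adjoint and $^\dag$ for the pseudoinverse. For $p\ge n+2$, Theorem~1 of \cite{BHX20} states that
\begin{equation}\label{eq:bhx}
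 \E\,\risk(X^\dag y)=\|\beta\|^2\Big(1-\frac np\Big)+\sigma^2\Big(1+\frac n{p-n-1}\Big).
\end{equation}

Let $\gamma:=p/n$, and fix $\Lambda\ge2$. A problem $(n,p,\beta,\sigma)$ is \emph{admissible} if $\|\beta\|\le\Lambda$ and $\sigma,\gamma\in[1/\Lambda,\Lambda]$. It is \emph{over-parameterized} if also $\gamma\ge1+1/\Lambda$. The letter $C$ denotes constants that depend only on $\Lambda$.

A \emph{learner} $A$ is a measurable, possibly randomized, map from $(X,y)$ to $\R^p$; we also write $A$ for its output. A \emph{reduction} sees the sample and may run a given learner on inputs of its choice. It does not know $\beta$ or $\sigma$. It is \emph{efficient} if it makes polynomially many calls and operations, where the polynomial in $n$ depends only on $\Lambda$ and an accuracy $\delta$. We count real arithmetic, Gaussian draws, singular value decompositions and scalar root-finding as operations.

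\subsection{Prediction risk}

For $\gamma>1$, $\tau\ge0$ and $R\ge\sigma^2$, define
\begin{equation}\label{eq:psi}
 \Psi_\tau(R):=R+\sup_{0<s<1/(\gamma-1)} s(1+s)\left(\frac{\sigma^4}{R+\sigma^2s}-\frac{\tau}{1-(\gamma-1)s}\right).
\end{equation}
For fixed $s$, the right-hand side is convex in $R$ with derivative in $[1-1/\gamma,1]$. Hence $\Psi_\tau$ is convex, strictly increasing and $1$-Lipschitz. If $\tau\ge\sigma^4/R$, then $\Psi_\tau(R)=R$. If $\tau=0$, the supremum is approached as $s\to1/(\gamma-1)$, which gives \eqref{eq:psi0}.

\begin{theorem}\label{thm:main}
Fix $\Lambda\ge2$ and $\delta>0$. There are two efficient reductions and an integer $n_0$ such that the following holds for every over-parameterized problem with $n\ge n_0$, every given $\tau\ge0$, and every nondecreasing convex $1$-Lipschitz function $\phi$.
\begin{enumerate}
\item[(a)] The first reduction turns any learner $A$ into a learner $B$ with $\train(B)\le\tau$ almost surely and
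\[
 \E\,\phi\big(\risk(B)\big)\le\E\,\phi\big(\Psi_\tau(\risk(A))\big)+\delta .
\]
\item[(b)] The second turns any learner $B$ with $\train(B)\le\tau$ almost surely into a learner $A$ with
\[
 \E\,\phi\big(\Psi_\tau(\risk(A))\big)\le\E\,\phi\big(\risk(B)\big)+\delta .
\]
\end{enumerate}
In both right-hand sides, the risk may be replaced by its minimum with a constant $C$.
\end{theorem}

The proof is in Appendix~\ref{app:main}; its main ingredient is Theorem~\ref{thm:center} below. The choice $\phi(x)=x$ compares expected risks. The choice $\phi(x)=\max\{x-\Psi_\tau(R),0\}$ shows that, up to arbitrarily small errors, risk $R$ is attainable with high probability exactly when risk $\Psi_\tau(R)$ is attainable with high probability at training error at most $\tau$. Here $R$ may be any function of $\beta$, and the equivalence also holds within the class of polynomial-time learners.

\begin{corollary}\label{cor:minimax}
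Fix $\sigma$, and let $n\to\infty$ with $(n,p,\sigma)$ in the over-parameterized range. For each $n$, let $\mathcal Q$ be any nonempty family of priors on $\{\|\beta\|\le\Lambda\}$. Then
\[
 \inf_{B:\,\train(B)\le\tau}\ \sup_{\pi\in\mathcal Q}\E_\pi\risk(B)
 =\inf_A\ \sup_{\pi\in\mathcal Q}\E_\pi\Psi_\tau(\risk(A))+o(1).
\]
Suppose further that, for some $R_*\ge\sigma^2$, we have $\inf_A\sup_\pi\E_\pi\risk(A)\ge R_*-o(1)$, and some learner has $\risk(A)\le R_*+o_P(1)$ uniformly over $\mathcal Q$. Then both sides equal $\Psi_\tau(R_*)+o(1)$.
\end{corollary}
\begin{proof}
The reductions do not depend on $\beta$, so we may integrate Theorem~\ref{thm:main} against each $\pi$. For the last claim, Jensen's inequality gives the lower bound. The upper bound follows after projecting the given learner onto the ball of radius $\Lambda$.
\end{proof}

A single prior gives the Bayes problem, and a family of point masses gives the minimax problem over an arbitrary set.

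The cost $\Psi_0(R)-R$ diverges as $p/n\downarrow1$, so no prior knowledge removes the peak. It is also decreasing in $R$: the less there is that can be learned, the cheaper it is to interpolate. Consider the proportions used in the Gaussian figures of \cite{BHX20}, with all features included: $p/n=5/2$, $\sigma^2=1/25$ and $\|\beta\|=1$. If $\beta$ is uniform on the sphere, so that all features are weak, interpolation raises the optimal limiting risk from about $0.664$ to $2/3$. If $\beta_j^2\propto1/j^2$, as in the prescient example, it raises the optimal limiting risk from $1/25$ to $1/15$.

We note that part (a) cannot be obtained by moving $A$ to the nearest interpolator. The learner $A=X^\dag X\beta_0$ has risk about $\sigma^2+(1-n/p)\|\beta_0\|^2$ when $\beta=\beta_0$. Moving it adds about $\sigma^2n/(p-n)$, which exceeds the cost in \eqref{eq:psi0} for $\beta_0\neq0$. The reduction has to uncover what the learner knows about the null space of $X$.

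\subsection{Learning the center}

Let $W:=X/\sqrt n$, $Y:=y/\sqrt n$ and $\Xi:=[X\,|\,y]$. The following procedure takes a learner with $\|A\|\le\Lambda$, an integer $k$ and a threshold $\zeta>0$.

\begin{enumerate}
\item \emph{Smooth.} Let $\theta:=n^{-1/3}$, let $G$ be an independent standard normal matrix, and set
\[
 \Xi':=\sqrt{1-\theta^2}\,\Xi+\theta G,\qquad \bar A:=\E[A(\Xi')\mid\Xi].
\]
This perturbation is too small for the learner to detect, so $\bar A$ is essentially no worse than $A$ (Appendix~\ref{app:main}).

\item \emph{Differentiate.} For functions $a\in\R^p$ and $g\in\R^n$ of the sample, define
\[
 (\dv a)_i:=\frac1{\sqrt n}\sum_{j}\frac{\partial a_j}{\partial X_{ij}},\qquad
 (\dv' g)_j:=\frac1{\sqrt n}\sum_{i}\frac{\partial g_i}{\partial X_{ij}},
\]
with $y$ held fixed. Starting from $a^{(0)}:=\bar A$, set, for $0\le\ell<k$,
\[
 g^{(\ell)}:=\dv a^{(\ell)},\qquad a^{(\ell+1)}:=\dv' g^{(\ell)},\qquad
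 m^{(\ell)}:=a^{(\ell)}-\gamma^{-1}\big(W^*g^{(\ell)}-a^{(\ell+1)}\big).
\]

\item \emph{Project.} Let $M:=[m^{(0)}|\dotsb|m^{(k-1)}]$. The center $m$ is the orthogonal projection of $W^*Y$ onto the span of the left singular vectors of $M$ with singular value at least $\zeta$.

\item \emph{Shrink.} With $h:=Y-Wm$, form the moment estimates $\hat v:=\|W^*h\|^2-\gamma\|h\|^2$ and $\hat\sigma^2:=\|h\|^2-\hat v$, as in \cite{Dic14}. Return the ridge estimator
\[
 \hat\beta:=m+t(I+tW^*W)^{-1}W^*h,\qquad t:=\frac{\max\{\hat v,0\}}{\gamma\max\{\hat\sigma^2,\Lambda^{-2}\}} .
\]
\end{enumerate}

Only black-box access to $A$ is needed. Indeed, for a multi-index $\alpha$ over the entries of $\Xi$,
\begin{equation}\label{eq:hermite}
 \partial^\alpha\bar A=\big(\sqrt{1-\theta^2}/\theta\big)^{|\alpha|}\,\E[H_\alpha(G)A(\Xi')\mid\Xi],
\end{equation}
where $H_\alpha$ is the Hermite polynomial with $\E H_\alpha(G)^2=\alpha!$. Each entry of $M$ is a combination of $n^{O(k)}$ derivatives of order at most $2k$, with coefficients that are constant or linear in $X$. Averaging $n^{O(k)}$ independent runs in \eqref{eq:hermite} therefore estimates $M$ with error $o_P(1)$ in norm. We use this estimate in Step~3, which makes the procedure efficient.

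For $p>n$, let $\hat\beta_\tau$ be the point nearest to $\hat\beta$ in the convex set $\{b:\train(b)\le\tau\}$. Since $\hat\beta-m$ lies in the row space of $X$, the point $\hat\beta_0=m+X^\dag(y-Xm)$ is the interpolator of least distance to $m$.

\begin{theorem}\label{thm:center}
Fix $\Lambda\ge2$ and $\delta\in(0,1)$. There are $k,\zeta,n_0$ such that, for every admissible problem with $n\ge n_0$ and every learner with $\|A\|\le\Lambda$, the following hold together with probability at least $1-\delta$. Here $R:=\risk(\hat\beta)$, and $\approx$ means equality within $\delta$.
\begin{enumerate}
\item[(a)] $\risk(\bar A)\approx R+\|\bar A-\hat\beta\|^2$.
\item[(b)] $\train(\hat\beta)\approx\sigma^4/R$.
\item[(c)] If the problem is over-parameterized, then for all $\tau\ge0$,
\[
 \risk(\hat\beta_\tau)\approx\Psi_\tau(R)\qquad\text{and}\qquad R+\|\hat\beta_\tau-\hat\beta\|^2\approx\Psi_\tau(R).
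\]
\item[(d)] If the problem is over-parameterized, then
\[
 \risk(\hat\beta_0)\approx\|\beta-m\|^2\Big(1-\frac np\Big)+\sigma^2\Big(1+\frac n{p-n}\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) says that whatever the smoothed learner does beyond ridge regression around $m$ only adds error. Part (d) is \eqref{eq:bhx} with $\beta-m$ in place of $\beta$, even though $m$ depends on the sample.

\subsection{Proof of Theorem~\ref{thm:center}}

We show that, on sufficiently smooth functions of the sample, $W$ acts as the sum of an isometry and a multiple of the adjoint of another isometry. The theorem then reduces to an exact calculation in Hilbert space.

The constants $k$ and $\zeta$ are chosen after \eqref{eq:orth}, in terms of $\Lambda$ and $\delta$ only. Fix any sequence of admissible problems and learners with $n\to\infty$. It suffices to prove that the claims hold with probability tending to one along a subsequence. Let $\eta:=\sigma\epsilon/\sqrt n$ and $K:=WW^*$, so that $Y=W\beta+\eta$. We use the standard fact that the singular values of $X$ lie between $|\sqrt p-\sqrt n|-x$ and $\sqrt p+\sqrt n+x$ with probability at least $1-2e^{-x^2/2}$ \cite{DS01}.

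\paragraph{Raising and lowering operators.}
A \emph{field} is a smooth scalar or vector function of the independent normal variables $(X,\epsilon)$ whose derivatives all have polynomial growth. Write $f=\sum_df_{[d]}$ for its Hermite expansion by degree. A sequence of fields is \emph{regular} if
\[
 \sup_n\sum_{d\ge0}(1+\theta^2d)^{l}\,\E\|f_{[d]}\|^2<\infty\qquad\text{for every integer } l\ge0 .
\]
With Hilbert--Schmidt norms on derivatives, we have
\begin{equation}\label{eq:sobolev}
 \E\|\nabla^lf\|^2=\sum_dd(d-1)\dotsm(d-l+1)\,\E\|f_{[d]}\|^2 .
\end{equation}
In particular, a regular field has $\E\|\nabla f\|^2=O(n^{2/3})$.

Let $\partial_{ij}$ be the derivative in $X_{ij}$ with $\epsilon$, rather than $y$, held fixed. Its adjoint in $L^2$ is $\partial_{ij}^*=X_{ij}-\partial_{ij}$. For fields $a\in\R^p$ and $g\in\R^n$, define
\begin{gather*}
 (\sL a)_i:=\frac1{\sqrt n}\sum_j\partial_{ij}a_j,\qquad
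 (\sL'g)_j:=\frac1{\sqrt n}\sum_i\partial_{ij}g_i,\qquad
 \kappa(g):=\frac1{\sigma\sqrt n}\sum_i\partial_{\epsilon_i}g_i,\\
 \sU a:=Wa-\sL a,\qquad \sU'g:=W^*g-\sL'g .
\end{gather*}
The operators $\sU$ and $\sU'$ raise the degree by one, and their adjoints in $L^2$ are $\sL'$ and $\sL$ respectively. The derivative in $X_{ij}$ with $y$ fixed is $\partial_{ij}-\sigma^{-1}\beta_j\partial_{\epsilon_i}$. Hence
\begin{equation}\label{eq:chain}
 \dv a=\sL a-\frac1{\sigma\sqrt n}\nabla_\epsilon\ip\beta a,\qquad \dv'g=\sL'g-\kappa(g)\beta .
\end{equation}

\begin{lemma}\label{lem:regular}
The fields $\beta$, $\eta$ and $\bar A$ are regular, and $\sU,\sU',\sL,\sL',\kappa,\dv,\dv'$ preserve regularity. If $a$ and $g$ are regular, then the following tend to zero in $L^2$:
\begin{equation}\label{eq:small}
 \sL'\sU a-a,\qquad \sL\sU'g-\gamma g,\qquad \dv a-\sL a,\qquad \ip\eta g-\sigma^2\kappa(g).
\end{equation}
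\end{lemma}
\begin{proof}
The fields $\beta$ and $\eta$ have degrees $0$ and $1$. By \eqref{eq:hermite} and Bessel's inequality,
\[
 \|\nabla_\Xi^l\bar A\|^2=\sum_{|\alpha|=l}\frac{l!}{\alpha!}\|\partial^\alpha\bar A\|^2\le l!\,\theta^{-2l}\Lambda^2 .
\]
The linear map $(X,\epsilon)\mapsto\Xi$ has norm at most $C$. So the same bound, times $C^{2l}$, holds in the variables $(X,\epsilon)$, and \eqref{eq:sobolev} shows that $\bar A$ is regular.

The commutator of $\partial_{ij}$ and $\partial^*_{i'j'}$ is $1$ if $(i,j)=(i',j')$ and $0$ otherwise. Therefore
\[
 (\sL'\sU a-a)_j=\frac1n\sum_{i,j'}\partial^*_{ij'}\partial_{ij}a_{j'},\qquad
 (\sL\sU'g-\gamma g)_i=\frac1n\sum_{i',j}\partial^*_{i'j}\partial_{ij}g_{i'} .
\]
Both maps preserve degree. If $a$ and $b$ are of pure degree $d$, then
\[
 \Big|\sum_{i,j,j'}\E[\partial_{ij'}b_j\,\partial_{ij}a_{j'}]\Big|
 \le\|\nabla b\|_{L^2}\|\nabla a\|_{L^2}=d\,\|b\|_{L^2}\|a\|_{L^2}.
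\]
So the first map has norm at most $d/n$ on degree $d$, and likewise the second. By \eqref{eq:chain}, the third map in \eqref{eq:small} has norm at most $C\sqrt{d/n}$. The fourth is the adjoint of $\sigma n^{-1/2}\nabla_\epsilon$, and has norm at most $\sigma\sqrt{(d+1)/n}$. Each map sends distinct degrees to distinct degrees, and $d/n=n^{-1/3}\theta^2d$. Summing over $d$ proves the four limits.

It follows also that $\sU,\sU'$, and hence $\sL,\sL'$, have norm at most $C\sqrt{1+d/n}$ on degree $d$. The same holds for $\kappa$ by duality, since $\sum_i\E(\partial_{\epsilon_i}^*f)^2\le(n+d)\E f^2$ for a scalar $f$ of degree $d$. These operators shift the degree by one, so they preserve regularity. By \eqref{eq:chain}, so do $\dv$ and $\dv'$.
\end{proof}

Inner products of regular fields need not concentrate. The next lemma shows that the adjoint relations nevertheless hold for typical samples, and not only on average.

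\begin{lemma}\label{lem:adjoint}
If $a$ and $g$ are regular, then
\[
 Z:=\ip{\sU a}g-\ip a{\sL'g}=\ip a{\sU'g}-\ip{\sL a}g
\]
tends to zero in probability.
\end{lemma}
\begin{proof}
Both expressions equal $n^{-1/2}\sum_{i,j}\partial_{ij}^*(g_ia_j)$. The field $F:=(a,g,\sU a,\sL'g)$ is regular, and satisfies $|Z|\le\|F\|^2/2$ and $\|\nabla Z\|\le\|F\|\|\nabla F\|$. For $\varphi:=Z/(1+\|F\|^2)^2$, this gives
\[
 \|\nabla\varphi\|\,\|a\|\,\|g\|\le\frac{3\|F\|\|\nabla F\|}{(1+\|F\|^2)^2}\cdot\frac{\|F\|^2}2\le\|\nabla F\| .
\]
Gaussian integration by parts now yields
\[
 \E\frac{Z^2}{(1+\|F\|^2)^2}=\frac1{\sqrt n}\E\sum_{i,j}g_ia_j\,\partial_{ij}\varphi\le\frac{\E\|\nabla F\|}{\sqrt n}=O(n^{-1/6}).
\]
Since $\|F\|$ is bounded in probability, the claim follows.
\end{proof}

\paragraph{Passing to the limit.}
Take the fields $\beta,\eta,a^{(\ell)},g^{(\ell)},m^{(\ell)}$, and close this family under $\sU,\sU',\sL,\sL'$. The result is a countable family of regular fields. Let $\kappa_\ell:=\kappa(g^{(\ell)})$. By Step~3, $m=\sum_\ell\omega_\ell m^{(\ell)}+o_P(1)$ for coefficients with $\|\omega\|\le\|W^*Y\|/\zeta$. The inner products within the family, together with $\gamma,\sigma,\kappa_\ell,\omega_\ell$, form a tight countable array. Pass to a subsequence along which it converges in distribution.

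Almost every realization of the limit contains two positive semidefinite Gram arrays, one for the fields in $\R^p$ and one for those in $\R^n$. They define two Hilbert spaces, generated by vectors for which we keep the same names. Lemmas~\ref{lem:regular} and~\ref{lem:adjoint} show that $\sU$ and $\sU'/\sqrt\gamma$ preserve the inner products of the generators. So they extend to linear isometries, and
\begin{equation}\label{eq:relations}
 \sU^*=\sL',\quad (\sU')^*=\sL,\quad \sL'\sU=I,\quad \sL\sU'=\gamma I,\quad
 \sL\beta=0,\quad\sL'\eta=0,\quad\|\eta\|=\sigma .
\end{equation}
By Step~2, \eqref{eq:chain} and \eqref{eq:small}, the limiting vectors also satisfy
\begin{equation}\label{eq:recursion}
\begin{aligned}
 g^{(\ell)}&=\sL a^{(\ell)}, & a^{(\ell+1)}&=\sL'g^{(\ell)}-\kappa_\ell\beta,\\
 \ip\eta{g^{(\ell)}}&=\sigma^2\kappa_\ell, & m^{(\ell)}&=a^{(\ell)}-\gamma^{-1}\big(\sU'g^{(\ell)}+\kappa_\ell\beta\big).
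\end{aligned}
\end{equation}
In the limit, set $W:=\sU+\sL$, so that $W^*=\sU'+\sL'$. Set $K:=WW^*$, $Y:=W\beta+\eta$ and $m:=\sum_\ell\omega_\ell m^{(\ell)}$, and define $\hat\beta$ by Step~4.

The identities $Wa=\sU a+\sL a$ and $W^*g=\sU'g+\sL'g$ are exact for each $n$. Hence inner products involving polynomials in $W,W^*$ converge in distribution, jointly with the array, to their counterparts in the limit. Since $\|W\|_\op\le C$ with probability tending to one, polynomial approximation extends this to continuous functions of $W^*W$ or $K$, which may depend continuously on the tight parameter $t$. We may therefore compute in the limit.

\paragraph{Ridge regression.}
For $t\ge0$, let $c$ be the unique solution in $[0,\min\{1,1/\gamma\})$ of
\begin{equation}\label{eq:c}
 c=t\rho(1-c),\qquad\text{where }\rho:=1-\gamma c .
\end{equation}
Note that $\gamma c^2\le c\le t/(1+t)<1$.

\begin{lemma}\label{lem:ridge}
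Let $t\geq 0$, $w\in\ker\sL$ and $\xi\in\ker\sL'$. Put $u:=(I+tW^*W)^{-1}(w-tW^*\xi)$ and $e:=\sU u+\xi$. Then
\[
 u=(1-c)w-c\,\sU'e,\qquad (I+tK)^{-1}(Ww+\xi)=Wu+\xi=\rho e .
\]
\end{lemma}
\begin{proof}
Since $\|c\,\sU'\sU\|_\op\le c\sqrt\gamma<1$, there is a unique pair with $u'=(1-c)w-c\,\sU'e'$ and $e'=\sU u'+\xi$. By \eqref{eq:relations}, $\sL u'=-\gamma ce'$ and $\sL'e'=u'$. Thus $Wu'+\xi=\rho e'$, and \eqref{eq:c} gives
\[
 (1-c)\big(u'+tW^*(Wu'+\xi)\big)=(1-c)u'+c(\sU'e'+u')=(1-c)w .
\]
So $u'=u$. The remaining identity follows from $W(I+tW^*W)^{-1}=(I+tK)^{-1}W$.
\end{proof}

For $z>0$, apply the lemma with $t=1/z$, and write $s=s(z):=t\rho=c/(1-c)$. Then
\begin{equation}\label{eq:s}
 z\,s(1+s)=1-(\gamma-1)s,\qquad s(1-c)=(1-zs)/\gamma ,
\end{equation}
and $(K+z)^{-1}(Ww+\xi)=se$. Pairing this with $Ww'+\xi'=\sU w'+\xi'$, where $w'\in\ker\sL$ and $\xi'\in\ker\sL'$, gives
\[
 \ip{Ww'+\xi'}{(K+z)^{-1}(Ww+\xi)}=\frac{1-zs}\gamma\ip{w'}w+s\ip{\xi'}\xi .
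\]
Let $\nu$ be the spectral measure of $K$ at $\eta/\sigma$, which is a Marchenko--Pastur law. We have $s=\int(x+z)^{-1}d\nu$ and $1-zs=\int x(x+z)^{-1}d\nu$. By uniqueness of Stieltjes transforms, for all $w\in\ker\sL$ and all continuous $f$,
\begin{equation}\label{eq:spectral}
 \ip\eta{f(K)\eta}=\sigma^2\!\int\! f\,d\nu,\quad
 \ip{Ww}{f(K)Ww}=\frac{\|w\|^2}\gamma\!\int\! xf(x)\,d\nu,\quad
 \ip{Ww}{f(K)\eta}=0 .
\end{equation}
These are the formulas one would get for a vector $w$ independent of the sample.

\paragraph{The center.}
By \eqref{eq:relations} and \eqref{eq:recursion}, each $m^{(\ell)}$ lies in $\ker\sL$. Hence so do $m$ and $w:=\beta-m$. For any $m'\in\ker\sL$,
\[
 \ip{W^*Y}{m'}=\ip{\sU\beta+\eta}{\sU m'}=\ip\beta{m'} .
\]
Step~3 gives $\ip{W^*Y-m}m=0$ and $|\ip{W^*Y-m}{m^{(\ell)}}|\le\zeta\|W^*Y\|+o_P(1)$, and these relations pass to the limit. With $v:=\|w\|^2$, we obtain
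\begin{equation}\label{eq:w}
 \ip w\beta=v\le\Lambda^2,\qquad|\ip w{m^{(\ell)}}|\le C\zeta\quad(0\le\ell<k).
\end{equation}
In Step~4 we have $h=\sU w+\eta$ and $W^*h=\sU'h+w$, and both sums are orthogonal. So $\hat v=v$ and $\hat\sigma^2=\sigma^2$. From now on $t$ is the value chosen in Step~4, namely $t=v/(\gamma\sigma^2)\le\Lambda^5$, and $c,\rho$ are given by \eqref{eq:c}. In particular,
\[
 c\sqrt\gamma\le q:=\sqrt{\Lambda^5/(1+\Lambda^5)}<1 .
\]

\paragraph{Part (b).}
Lemma~\ref{lem:ridge} with $\xi=\eta$ applies to $u=\beta-\hat\beta$. We have $\|e\|^2=\|u\|^2+\sigma^2=R$, and therefore
\[
 R-\sigma^2=\|u\|^2=(1-c)^2v+\gamma c^2R .
\]
By \eqref{eq:c}, $(1-c)v=\gamma c\sigma^2/\rho$. Substituting gives $(1-\gamma c^2)R=(1-\gamma c^2)\sigma^2/\rho$. Together with \eqref{eq:w}, this shows
\begin{equation}\label{eq:R}
 R=\sigma^2/\rho,\qquad \ip u\beta=(1-c)v=\gamma cR=R-\sigma^2=\|u\|^2 .
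\end{equation}
The residual $r:=Y-W\hat\beta$ equals $\rho e$. So $\train(\hat\beta)=\rho^2R=\sigma^4/R$.

\paragraph{Part (a).}
By \eqref{eq:R}, $\ip u{\hat\beta}=0$. The difference between the two sides of (a) is therefore $-2\ip u{a^{(0)}}$. From Lemma~\ref{lem:ridge}, \eqref{eq:recursion}, \eqref{eq:w} and \eqref{eq:R},
\begin{align*}
 \ip u{a^{(\ell)}}&=(1-c)\ip w{a^{(\ell)}}-c\ip e{g^{(\ell)}},\\
 \ip w{a^{(\ell)}}&=\ip w{m^{(\ell)}}+\kappa_\ell v/\gamma,\\
 \ip e{g^{(\ell)}}&=\ip u{\sL'g^{(\ell)}}+\sigma^2\kappa_\ell=\ip u{a^{(\ell+1)}}+\kappa_\ell R .
\end{align*}
Since $(1-c)v/\gamma=cR$, the terms in $\kappa_\ell$ cancel, and
\[
 \ip u{a^{(\ell)}}=(1-c)\ip w{m^{(\ell)}}-c\ip u{a^{(\ell+1)}} .
\]
Next, \eqref{eq:recursion} gives $g^{(\ell+1)}=\sL\sL'g^{(\ell)}$, so $\|g^{(\ell)}\|\le\Lambda\gamma^{(\ell+1)/2}$. It also gives $|\kappa_\ell|\le\|g^{(\ell)}\|/\sigma$, so $\|a^{(k)}\|\le C\gamma^{k/2}$. Iterating the last display $k$ times, we find
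\begin{equation}\label{eq:orth}
 |\ip u{a^{(0)}}|\le C\zeta\sum_{\ell<k}(1-c)c^\ell+c^k\|u\|\|a^{(k)}\|\le C(\zeta+q^k).
\end{equation}
The constants $C$ and $q$ depend only on $\Lambda$. Choose $k$ and $\zeta$ to make the right-hand side at most $\delta/4$. Then (a) holds in the limit with error at most $\delta/2$.

\paragraph{Parts (c) and (d).}
Recall that $r=(I+tK)^{-1}(Ww+\eta)$ and $v/\gamma=t\sigma^2$. By \eqref{eq:spectral},
\[
 \ip r{f(K)r}=\ip\eta{f(K)r}=\sigma^2\int\frac{f(x)}{1+tx}\,d\nu .
\]
Taking $f=1$ and using $\ip\eta r=\rho\sigma^2$ gives $\int(1+tx)^{-1}d\nu=\rho$. Now take $f(x)=1/(x+z)$. Since $Wu=r-\eta$, partial fractions give
\begin{equation}\label{eq:resolvent}
 \ip{Wu}{(K+z)^{-1}r}=0,\qquad
 \ip r{(K+z)^{-1}r}=\sigma^2\,\frac{s-t\rho}{1-tz}=\frac{\sigma^4s(1+s)}{R+\sigma^2s},
\end{equation}
where $s=s(z)$, and the case $tz=1$ follows by continuity. The last equality holds because $R=\sigma^2/\rho$ and, by \eqref{eq:s} and \eqref{eq:c},
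\[
 (1-tz)\rho s(1+s)-(s-t\rho)(1+\rho s)=\gamma s\big(t\rho(1-c)-c\big)=0 .
\]

In an over-parameterized problem, the spectrum of $K$ lies in $[1/C,C]$ with probability tending to one. This also holds in the limit, where $\|W^*g\|\ge(\sqrt\gamma-1)\|g\|$. On that interval, the functions $1/(x+z)$ with $z\in[0,\infty]$ form a compact family. So the outer identities in \eqref{eq:resolvent} hold for finite $n$ with error $o_P(1)$, uniformly in $z$.

For finite $n$, Lagrange duality gives
\[
 \|\hat\beta_\tau-\hat\beta\|^2=\min\big\{\|\Delta\|^2:\|r-W\Delta\|^2\le\tau\big\}
 =\sup_{z>0}\Big(\ip r{(K+z)^{-1}r}-\frac\tau z\Big),
\]
and the minimizer is $\Delta=W^*(K+z)^{-1}r$ for some $z\in[0,\infty]$. (For $\tau=0$, both facts follow directly from $\Delta=W^*K^{-1}r$.) As $z$ ranges over $(0,\infty)$, $s(z)$ ranges over $(0,1/(\gamma-1))$. By \eqref{eq:s} and \eqref{eq:resolvent}, the supremum is $\Psi_\tau(R)-R+o_P(1)$ and $\ip u\Delta=o_P(1)$, uniformly in $\tau$. This proves (c).

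Finally, splitting $\beta-\hat\beta_0$ along the null space and the row space of $X$ gives
\[
 \risk(\hat\beta_0)=\sigma^2+\|w\|^2-\ip{Ww}{K^{-1}Ww}+\ip\eta{K^{-1}\eta}.
\]
By \eqref{eq:spectral}, its limit is $\sigma^2+v-v/\gamma+\sigma^2/(\gamma-1)$. This proves (d). \qed

\subsection{Training error}\label{sec:train}

The same procedure identifies how closely a good learner must fit its data. The result holds on both sides of the interpolation threshold, and at the threshold itself.

\begin{theorem}\label{thm:train}
Fix $\Lambda\ge2$. There is a constant $c_0>0$ with the following property. For each $\delta>0$, an efficient reduction turns any learner with $\|A\|\le\Lambda$ into a learner $\hat\beta$ such that, for every admissible problem with $n\ge n_0(\Lambda,\delta)$,
\[
 \E\,\risk(\hat\beta)\le\E\,\risk(A)-c_0\,\E\Big[\big(\train(A)\,\risk(A)-\sigma^4\big)^2\Big]+\delta .
\]
\end{theorem}

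The proof is in Appendix~\ref{app:train}. A posterior mean cannot be improved on average over its prior. So for every prior on $\{\|\beta\|\le\Lambda\}$, the posterior mean $b$ satisfies
\[
 \train(b)\,\risk(b)-\sigma^4\to0\quad\text{in }L^2,
\]
uniformly in the prior. In words, the noise variance is the geometric mean of the training error and the risk. The same conclusion holds for a bounded learner that is asymptotically optimal only among polynomial-time learners.

\section{Fourier series model}

We now ask whether a law like \eqref{eq:psi0} holds in the second model of \cite{BHX20}. We use all $D$ features and add noise to the responses, since otherwise interpolation has no cost.

Let $F\in\C^{D\times D}$ be the unitary discrete Fourier transform matrix, and let $\mu:=\sqrt D\,F\beta$, so that the features have modulus one. The vector $\beta$ is drawn from any prior with a finite second moment. For a uniformly random set $S$ of $n<D$ indices, we observe $y_i=\mu_i+\sigma\epsilon_i$ for $i\in S$, with independent standard complex normal $\epsilon_i$. Risk and training error are defined as before.

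Let $b$ be the posterior mean. Any learner $B$ has $\E\risk(B)=\E\risk(b)+\E\|B-b\|^2$. The rows of the design are orthogonal and have squared norm $D$, so the interpolator nearest to $b$ is at squared distance $(n/D)\train(b)$.

To bound this quantity, take $i$ uniform in $S$, and consider the in-sample and leave-one-out residuals
\[
 r:=y_i-\E[\mu_i\mid i,S,y_S]=\sigma\,\E[\epsilon_i\mid i,S,y_S],\qquad
 e:=y_i-\E[\mu_i\mid i,S,y_{S\setminus\{i\}}].
\]
Let $R_{\mathrm{loo}}:=\E|e|^2$. We have $\E\train(b)=\E|r|^2\le\sigma^2$. Since $e$ is a function of $(i,S,y_S)$, we also have $\E[r\bar e]=\sigma\E[\epsilon_i\bar e]=\sigma^2$. The Cauchy--Schwarz inequality then gives the following.

\begin{proposition}\label{prop:fourier}
In the setting above,
\[
 \frac nD\cdot\frac{\sigma^4}{R_{\mathrm{loo}}}\ \le\ \inf_{B:\,\train(B)=0}\E\risk(B)-\inf_A\E\risk(A)\ \le\ \frac nD\cdot\sigma^2 .
\]
\end{proposition}

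Both bounds are sharp. If the $\mu_i$ are independent complex normal with variance $v$, then $e=y_i$ and $r=\sigma^2y_i/(\sigma^2+v)$. The lower bound is then attained, and it tends to zero as $v\to\infty$. If the $\mu_i$ are independent and uniform on $\{\pm\sqrt v\}$, then the observed entries are recovered with vanishing mean squared error as $v\to\infty$, and the upper bound is approached.

In both examples $\E[\beta\beta^*]=(v/D)I$, and the Bayes risk is continuous in $v$ and tends to infinity. So two isotropic priors can have the same optimal risk and very different costs of interpolation. Some assumption on the features is therefore necessary in Theorem~\ref{thm:main}.

\section{Discussion}

In the Gaussian model, the least norm calculation of \cite{BHX20} extends to the best interpolator under any form of prior knowledge. That knowledge is used only to move the origin from zero to a center $m$. Afterwards, the optimal risk, the optimal training error and the cost of interpolation all depend on it through $\|\beta-m\|$ alone. Weak features and prescient selection are the two ends of this scale. Interpolation costs little when much of the signal cannot be learned, and it costs the full $\sigma^2n/(p-n)$ when all of it can.

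Our results for this model are asymptotic, and they assume a bounded signal-to-noise ratio and $p$ proportional to $n$. The exponent in the running time grows as $\delta\to0$, so the reductions are not meant as practical algorithms. We do not know the largest class of feature distributions for which \eqref{eq:psi0} holds, or its counterpart for classification.

\begin{thebibliography}{BHMM19}
\bibitem[BHMM19]{BHMM19} M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{Proc.\ Natl.\ Acad.\ Sci.}, 116(32), 2019.
\bibitem[BHX20]{BHX20} M.~Belkin, D.~Hsu, and J.~Xu. Two models of double descent for weak features. \emph{SIAM J.\ Math.\ Data Sci.}, 2(4), 2020. arXiv:1903.07571.
\bibitem[BLLT20]{BLLT20} P.~Bartlett, P.~Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc.\ Natl.\ Acad.\ Sci.}, 117(48), 2020.
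\bibitem[BMDK20]{BMDK20} J.~Barbier, N.~Macris, M.~Dia, and F.~Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. \emph{IEEE Trans.\ Inform.\ Theory}, 66(7), 2020.
\bibitem[BZ21]{BZ21} P.~Bellec and C.-H.~Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann.\ Statist.}, 49(4), 2021.
\bibitem[CB26]{CB26} C.~Cheng and R.~F.~Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405, 2026.
\bibitem[CDK22]{CDK22} C.~Cheng, J.~Duchi, and R.~Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. In \emph{COLT}, 2022.
\bibitem[CMW20]{CMW20} M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of general first order methods. In \emph{COLT}, 2020.
\bibitem[Dic14]{Dic14} L.~Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101(2), 2014.
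\bibitem[DMM09]{DMM09} D.~Donoho, A.~Maleki, and A.~Montanari. Message-passing algorithms for compressed sensing. \emph{Proc.\ Natl.\ Acad.\ Sci.}, 106(45), 2009.
\bibitem[DS01]{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[GB23]{GB23} N.~Ghosh and M.~Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. \emph{SIAM J.\ Math.\ Data Sci.}, 5(4), 2023.
\bibitem[HMRT22]{HMRT22} T.~Hastie, A.~Montanari, S.~Rosset, and R.~Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann.\ Statist.}, 50(2), 2022.
\bibitem[JP24]{JP24} C.~Jones and L.~Pesenti. Fourier analysis of iterative algorithms. arXiv preprint, 2024.
\bibitem[LW21]{LW21} Y.~Li and Y.~Wei. Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv preprint, 2021.
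\bibitem[MP17]{MP17} J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 5, 2017.
\bibitem[MVSS20]{MVSS20} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian, and A.~Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J.\ Sel.\ Areas Inform.\ Theory}, 1(1), 2020.
\bibitem[OR21]{OR21} E.~Oravkin and P.~Rebeschini. On optimal interpolation in linear regression. In \emph{NeurIPS}, 2021.
\bibitem[RP19]{RP19} G.~Reeves and H.~Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans.\ Inform.\ Theory}, 65(4), 2019.
\bibitem[RSF19]{RSF19} S.~Rangan, P.~Schniter, and A.~Fletcher. Vector approximate message passing. \emph{IEEE Trans.\ Inform.\ Theory}, 65(10), 2019.
\bibitem[VDN92]{VDN92} D.~Voiculescu, K.~Dykema, and A.~Nica. \emph{Free Random Variables}. American Mathematical Society, 1992.
\end{thebibliography}

\appendix

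\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

All $o(1)$ and $o_P(1)$ terms below are uniform in the problem, the learner, $\tau$ and $\phi$. To \emph{clip} a vector at a given radius means to project it onto the centered ball of that radius. Clipping at a radius of at least $\Lambda$ does not increase the risk.

We apply Theorem~\ref{thm:center} with a small accuracy $\delta'$ and clip its output $\hat\beta$ at radius $4\Lambda$. On the event of that theorem, part (a) gives $\|\hat\beta-\beta\|^2\le4\Lambda^2+1$, so the clipping has no effect there.

\paragraph{Smoothing.}
The rows of $\Xi$ are independent and normal with covariance
\[
 \Gamma=\begin{pmatrix}I&\beta\\ \beta^*&\|\beta\|^2+\sigma^2\end{pmatrix},\qquad \|\Gamma\|_\op,\ \|\Gamma^{-1}\|_\op\le C .
\]
The rows of $\Xi'$ have covariance $\Gamma'=\Gamma+\theta^2(I-\Gamma)$, and $I-\Gamma$ has rank at most two. So at most two eigenvalues of $\Gamma^{-1}\Gamma'$ differ from one, and they are $1+O(\theta^2)$. The Kullback--Leibler divergence between the laws of $\Xi'$ and $\Xi$ is therefore $O(n\theta^4)=O(n^{-1/3})$. By Pinsker's inequality, the laws of $(\Xi,A(\Xi))$ and $(\Xi',A(\Xi'))$ are within $O(n^{-1/6})$ in total variation.

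We draw two consequences for a learner with $\|A\|\le\Lambda$. First, if $f$ is convex and varies by at most $C$ on the ball of radius $\Lambda$, then Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \E f(\bar A)\le\E f(A(\Xi'))\le\E f(A)+o(1).
\end{equation}
Second, suppose that $\train(A)\le\tau$ with probability $1-o(1)$. The function $\sqrt{\train(b)}=\|\Xi(-b,1)\|/\sqrt n$ is convex in $b$, and $\|\Xi-\Xi'\|_\op/\sqrt n=O_P(\theta)$. So the positive part of $\sqrt{\train(A(\Xi'))}-\sqrt\tau$, with the training error computed on $\Xi$, tends to zero in probability. It is also bounded in $L^2$. Jensen's inequality then gives
\begin{equation}\label{eq:trainsmooth}
 \sqrt{\train(\bar A)}\le\sqrt\tau+o_P(1).
\end{equation}

\paragraph{Part (a).}
Clip $A$ at radius $\Lambda$, compute $\hat\beta$, and return $B:=\hat\beta_\tau$. This is defined almost surely, since $X$ has full row rank. By parts (a) and (c) of Theorem~\ref{thm:center}, with probability at least $1-\delta'$,
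\[
 \risk(B)\le\Psi_\tau(\risk(\hat\beta))+\delta'\le\Psi_\tau(\risk(\bar A))+2\delta' .
\]
To control the remaining event, note that $\|B-\hat\beta\|\le\|\hat\beta_0-\hat\beta\|\le5\Lambda+\sigma\|X^\dag\epsilon\|$. The variable $\|X^\dag\epsilon\|^2$ is distributed as a ratio $\chi^2_n/\chi^2_{p-n+1}$ of independent chi-squared variables. So $\E\risk(B)^2\le C$ for large $n$, and
\[
 \E\phi(\risk(B))\le\E\phi\big(\Psi_\tau(\risk(\bar A))\big)+2\delta'+C\sqrt{\delta'} .
\]
Apply \eqref{eq:jensen} to the convex function $\phi\circ\Psi_\tau\circ\risk$, and choose $\delta'$ small.

\paragraph{Part (b).}
If $\tau\ge\Lambda^2$, then $\Psi_\tau$ is the identity, and we return $B$ clipped at radius $\Lambda$. Otherwise, clip the component of $B$ in the null space of $X$ at radius $\Lambda$. This preserves the training error and does not increase the risk. The component in the row space has norm at most $(\sqrt\tau+\|Y\|)\|W^\dag\|_\op$. So for some $\Lambda'\ge\Lambda$ depending only on $\Lambda$, we now have $\|B\|\le\Lambda'$ with probability $1-o(1)$. Clip $B$ at radius $\Lambda'$. The resulting learner, still called $B$, is bounded and has $\train(B)\le\tau$ with probability $1-o(1)$.

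Apply Theorem~\ref{thm:center} to $B$, with $\Lambda'$ in place of $\Lambda$, and return $A:=\hat\beta$. By \eqref{eq:trainsmooth} and the lower bound on the singular values of $W$, the point $\bar B$ is within $o_P(1)$ of the set $\{b:\train(b)\le\tau\}$. Hence $\|\bar B-\hat\beta\|\ge\|\hat\beta_\tau-\hat\beta\|-o_P(1)$. Parts (a) and (c) of Theorem~\ref{thm:center} give
\[
 \Psi_\tau(\risk(A))\le\risk(\bar B)+3\delta'
\]
with probability at least $1-2\delta'$ for large $n$. The left-hand side is always at most $C$. Take expectations, apply \eqref{eq:jensen} to $\phi\circ\risk$, and choose $\delta'$ small.

In both parts, the right-hand side that we obtained involves the risk of the clipped learner. This is at most the minimum of the original risk and a constant $C$, which proves the last sentence of the theorem. \qed

\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

Let $\hat\beta$ be the output of Theorem~\ref{thm:center} with accuracy $\delta'$, clipped at radius $4\Lambda$. Let $A':=A(\Xi')$ be a fresh run of the learner on a fresh perturbation, so that $\E[A'\mid\Xi,\hat\beta]=\bar A$. By Theorem~\ref{thm:center}(a),
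\[
 \E\risk(A')-\E\|A'-\hat\beta\|^2=\E\risk(\bar A)-\E\|\bar A-\hat\beta\|^2\ge\E\risk(\hat\beta)-C\delta' .
\]
The total variation bound of Appendix~\ref{app:main} gives $\E\risk(A')=\E\risk(A)+o(1)$. Thus
\begin{equation}\label{eq:gain}
 \E\|A'-\hat\beta\|^2\le\E\risk(A)-\E\risk(\hat\beta)+C\delta'+o(1).
\end{equation}

Write $f_\Xi(b):=\train(b)\risk(b)-\sigma^4$, with the training error computed on $\Xi$. With probability $1-o(1)$, we have $\|\Xi\|_\op\le C\sqrt n$ and $\|\Xi-\Xi'\|_\op\le C\theta\sqrt n$. On this event, and on the ball of radius $4\Lambda$, the function $f_\Xi$ is bounded by $C$, is $C$-Lipschitz, and differs from $f_{\Xi'}$ by at most $C\theta$. All moments of $\|\Xi\|_\op/\sqrt n$ and $\|\Xi'\|_\op/\sqrt n$ are bounded, so events of probability $o(1)$ contribute $o(1)$ to the expectations below. Using the total variation bound again, and then Theorem~\ref{thm:center}(b),
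\begin{align*}
 \E f_\Xi(A)^2=\E f_{\Xi'}(A')^2+o(1)
 &\le2\,\E f_\Xi(\hat\beta)^2+C\,\E\|A'-\hat\beta\|^2+o(1)\\
 &\le C\delta'+C\,\E\|A'-\hat\beta\|^2+o(1).
\end{align*}
Combine this with \eqref{eq:gain}, take $c_0:=1/C$, and choose $\delta'$ small. \qed

\end{document}
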